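# Boolean Sublattices of Large Semidistributive Concept Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite context has only polynomially many concepts if its concept lattice omits a Boolean suborder of fixed dimension. We ask whether it suffices to exclude Boolean *sublattices*, and prove that it does if the lattice is join- or meet-semidistributive. With $n$ objects and no Boolean sublattice of dimension above $d\ge1$, such a lattice has at most $(2n)^{300d^2}$ elements, and also at most $(2n)^{8d(2+\ln\log_2 2n)}$. For $d\le n$, it can have at least $(n/d)^d$. In an arbitrary finite context, the same upper bounds hold for the concepts that have a canonical join representation. In addition, we settle the conjecture of Koyda and Stumme that a finite clarified context has no more reduced Boolean subcontexts than its lattice has Boolean suborders. It holds in every dimension $k\ge3$ and fails for $k=1,2$.

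## 1 Introduction

In Formal Concept Analysis (FCA), a small context can have a very large concept lattice. Albano and Chornomaz [1] identified the cause: a context with many concepts contains a large contranominal scale, and so its lattice contains a large Boolean suborder.

A suborder need not respect joins or meets. Koyda and Stumme [11] therefore distinguish Boolean suborders from Boolean sublattices. They describe sublattices by *closed-subcontexts*, map Boolean subcontexts to suborders, and conjecture an inequality between the numbers of these two kinds of substructures.

In this paper we investigate how far these connections can be strengthened. First we decide the conjecture and give a best possible inequality in each dimension. Then we turn to sublattices. A single scale is of little help here: a semidistributive lattice can have Boolean suborders of dimension logarithmic in the number of objects, yet no Boolean sublattice of dimension four.

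Our main result is that many concepts do force large Boolean sublattices, provided that the lattice is join- or meet-semidistributive. If it has $n$ objects and $(2n)^\rho$ concepts, then it has a Boolean sublattice of dimension at least
$$\max\left\{\sqrt{\rho/300},\ \frac{\rho}{8(2+\ln\log_2 2n)}\right\}.$$
Products of chains show that the second term is optimal up to a factor $O(\log\log n)$. For arbitrary contexts we prove the same statement when only concepts with a canonical join representation are counted. We do not prove it for all concepts of an arbitrary context. **All contexts and lattices in this paper are finite.**

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 settles the conjecture and separates suborders from sublattices. In Section 5 we derive a covering property of lattices without large Boolean sublattices, which we use in Section 6 to count concepts. Section 7 compares the bounds with examples, and Section 8 concludes. Readers interested only in the main result may go directly to Section 5.

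## 2 Recap on FCA and Notations

### 2.1 Foundations

We follow [8]. Let $\mathbb K=(G,M,I)$ be a formal context with concept lattice $L$. The object concepts $\gamma g$ and attribute concepts $\mu m$ satisfy $gIm\iff\gamma g\le\mu m$. The context is *clarified* if $\gamma$ and $\mu$ are injective.

Let $J$ be the set of join-irreducible elements of $L$. Each of them is an object concept, so $|J|\le|G|$. Every element of $L$ is a join of elements of $J$. The *standard context* of $L$ has the join-irreducibles as objects, the meet-irreducibles as attributes, and $\le$ as incidence.

A lattice is *join-semidistributive* if $x\vee y=x\vee z$ implies $x\vee(y\wedge z)=x\vee y$. It is *meet-semidistributive* if the dual law holds, and *semidistributive* if both hold.

We write $[k]=\{1,\dots,k\}$ and ${\downarrow}x=\{y\mid y\le x\}$. Weights are always nonnegative, and $w(P)$ is the total weight of a set $P$.

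### 2.2 Boolean Substructures

The *contranominal scale* $\mathbb N^c(k)=([k],[k],\ne)$ has the Boolean lattice $\mathfrak B(k)$ as its concept lattice. For $k\ge1$, let

- $r_k$ be the number of subcontexts of $\mathbb K$ isomorphic to $\mathbb N^c(k)$, called *reduced Boolean subcontexts* in [11];
- $s_k$ be the number of subsets of $L$ that are order-isomorphic to $\mathfrak B(k)$, called *Boolean suborders*.

A *Boolean sublattice* is a Boolean suborder closed under the binary joins and meets of $L$. It need not contain $0$ or $1$. We denote the largest dimension of a Boolean sublattice by $\beta(L)$. By [11, Section 5], this is also the largest dimension of a Boolean closed-subcontext of $\mathbb K$.

## 3 Related Work

The closest earlier result is the theorem of Albano and Chornomaz [1], a lattice form of the Sauer–Shelah lemma. It states that a context with $n$ objects and no subcontext $\mathbb N^c(d+1)$ has at most $\sum_{i\le d}\binom ni$ concepts. For semidistributive lattices, we keep a polynomial bound under the weaker hypothesis $\beta(L)\le d$. The conjecture $r_k\le s_k$ for clarified contexts is stated in [11, Section 6.1].

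Boolean sublattices of particular lattices, such as partition and Tamari lattices, are studied in [6, 9]. Extremal results on Boolean algebras in set families [10] require joins to be unions, which joins of extents generally are not. Semidistributive lattices include Tamari lattices, weak orders of finite Coxeter groups and finite lattices of torsion classes; see [13]. Their canonical join representations are treated in [3, 7].

Several of our tools have classical origins. Example 2 is an instance of Day's doubling construction [5]. The distributions in Section 5 are inspired by the spread measures of [2, 14], which we combine with the probabilistic deletion method. Lemma 8 is an entropy estimate in the spirit of Shearer's inequality [4], and Theorem 2 uses the greedy covering argument of [12].

## 4 Boolean Subcontexts, Suborders and Sublattices

We label a copy of $\mathbb N^c(k)$ by objects $g_i$ and attributes $m_i$, with $g_iIm_j$ exactly when $i\ne j$. The two embeddings used in [11] send $S\subseteq[k]$ to
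$$\varphi_1(S)=\bigvee_{i\in S}\gamma g_i\qquad\text{and}\qquad\varphi_2(S)=\bigwedge_{i\notin S}\mu m_i .$$
The first remembers the objects and the second the attributes. From dimension three on, one suborder has room for both.

**Lemma 1.** *If $\mathbb K$ is clarified and $k\ge3$, then $r_k\le s_k$.*

*Proof.* Put $f(S)=\varphi_1(S)$ for $|S|\le k-2$, and $f(S)=\varphi_2(S)$ otherwise. Both maps are monotone and $\varphi_1\le\varphi_2$, so $f$ is monotone. If $i\in S\setminus T$, then $\gamma g_i\le f(S)$ and $f(T)\le\mu m_i$, so $f(S)\not\le f(T)$.

Thus the image of $f$ is a Boolean suborder. Its atoms are the $\gamma g_i$ and its coatoms are the $\mu m_i$. As $\mathbb K$ is clarified, they determine the subcontext. ∎

**Lemma 2.** *If $\mathbb K$ is clarified, then $r_1\le(s_1^2+3)/4$ and $r_2\le\binom{s_2+1}2$.*

*Proof.* Let $N=|L|$. We may assume $N\ge2$. Distinct copies of $\mathbb N^c(1)$ give distinct pairs $\gamma g\not\le\mu m$, so $r_1\le N(N-1)-s_1$. The two-element chains containing $0$ or $1$ show that $s_1\ge2N-3$. Substituting $N\le(s_1+3)/2$ proves the first claim.

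Every incomparable pair forms a Boolean suborder together with $0$ and $1$, so there are at most $s_2$ such pairs. A copy of $\mathbb N^c(2)$ is determined by the incomparable pairs $P=\{\gamma g_1,\gamma g_2\}$ and $Q=\{\mu m_1,\mu m_2\}$. Each member of $P$ lies below a member of $Q$. If both $(P,Q)$ and $(Q,P)$ arise in this way, then $P=Q$, since both are antichains. Hence $r_2\le\binom{s_2+1}2$. ∎

**Example 1.** All three inequalities are attained.

(a) Let $L$ consist of $0$, $1$ and $q$ pairwise incomparable elements. The context $(L,L,\le)$ has $s_1=2q+1$ and $r_1=q^2+q+1=(s_1^2+3)/4$.

(b) Let $L$ consist of a chain $0<c_1<\dots<c_q<1$ and an element $z$ incomparable with all $c_i$. Then $s_2=q$. For each $i\le j$, the objects $c_i,z$ and attributes $c_j,z$ form a copy of $\mathbb N^c(2)$ in the standard context. Thus $r_2=\binom{q+1}2$. For $q=2$, the lattice is the pentagon and $r_2=3>2=s_2$.

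(c) For $k\ge3$, take $q$ copies of $\mathfrak B(k)$, identify their bottoms and identify their tops. The $2^k-2$ inner elements of a Boolean suborder of dimension $k$ are connected under comparability, so they fill the inner part of one copy. Hence $s_k=q$. Each copy contributes a scale to the standard context, so $r_k=q$ by Lemma 1.

Together, these statements decide the conjecture.

**Theorem 1.** *Let $k\ge1$. The inequality $r_k\le s_k$ holds for all clarified contexts if and only if $k\ge3$. The bounds of Lemmas 1 and 2 are attained for arbitrarily large $s_k$.*

For sublattices the situation is different.

**Example 2.** Order the pairs $(S,i)$, with $S\subseteq[k]$ and $i\in\{0,1\}$, by
$$(S,i)\le(T,j)\iff S\subsetneq T\ \text{ or }\ (S=T\text{ and }i\le j).$$
For incomparable $S,T$, the join is $(S\cup T,0)$ and the meet is $(S\cap T,1)$. We obtain a self-dual lattice $L_k$ whose first coordinate is a homomorphism onto $\mathfrak B(k)$. Its join-irreducibles are all $(S,1)$ and all $(\{i\},0)$. So its standard context has $2^k+k$ objects.

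The lattice is semidistributive. Suppose $x\vee y=x\vee z=v$. Then $u=x\vee(y\wedge z)\le v$ has the same first coordinate as $v$. If $u\ne v$, then $v=(S,1)$ is join-irreducible. This gives $x=v$ or $y=z=v$, and so $u=v$ after all. The other law follows by duality.

No $(S,1)$ is a join of two smaller elements, and no $(S,0)$ is a meet of two larger ones. A middle element of $\mathfrak B(4)$ is both, so $\beta(L_k)\le3$. Yet $L_k$ has a Boolean suborder of dimension $k$, and its standard context contains $\mathbb N^c(k)$.

In particular, the lifting of scales to Boolean closed-subcontexts sketched at the end of [11, Section 5] cannot always succeed for $k\ge4$. The example also shows that we cannot obtain a polynomial bound by first bounding the dimension of the scales and then applying [1].

## 5 A Covering Property

In this section and the next, $L$ is a lattice with $|L|\ge2$, $|J|\le n$ and $\beta(L)\le d$. We put
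$$\tau=8d.$$
The following lemma is the only place where the bound on $\beta(L)$ is used. It does not need semidistributivity.

**Lemma 3.** *Let $x\ne0$ and let $\nu$ be a probability distribution on $\{y\mid y<x\}$. Then some $a\in J$ with $a\le x$ satisfies $\nu\{y\mid a\not\le y\}\ge1/\tau$.*

*Proof.* Define the *load* of $(x,\nu)$ as
$$\max_{a\in J,\ a\le x}\ \nu\{y\mid a\not\le y\}.$$
Loads are positive, because for each $y<x$ some such $a$ is not below $y$. By compactness we may choose $(x,\nu)$ with the least load $\varepsilon$ among **all** pairs. We have to show $\varepsilon\ge1/\tau$.

Let $D=\lceil1/(4\varepsilon)\rceil$, so that $(D-1)\varepsilon<1/4$. Draw $y_1,\dots,y_D$ independently from $\nu$, and put
$$f(S)=x\wedge\bigwedge_{i\in[D]\setminus S}y_i\qquad(S\subseteq[D]).$$
Then $f(S\cap T)=f(S)\wedge f(T)$. Call a singleton $\{i\}$ *bad* if $f(\{i\})=f(\emptyset)$. Call a set $E$ with $|E|\ge2$ *bad* if
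$$z_E:=\bigvee_{i\in E}f(E\setminus\{i\})<f(E).$$

*Singletons.* Given $y_i$, choose $a\in J$ with $a\le x$ and $a\not\le y_i$. With probability at least $1-(D-1)\varepsilon$, we have $a\le y_l$ for all $l\ne i$. In that case $a\le f(\{i\})$ and $a\not\le f(\emptyset)$. So $\{i\}$ is bad with probability less than $1/4$.

*Larger sets.* Fix the $y_l$ with $l\notin E$. This fixes $X=f(E)$. Let $p$ be the conditional probability that $E$ is bad, and suppose $p>0$. Conditioned further on $E$ being bad, $z_E$ has a distribution $\nu'$ on $\{y\mid y<X\}$.

Let $a\in J$ with $a\le X$. If $a\le y_i$ for some $i\in E$, then
$$a\le X\wedge y_i=f(E\setminus\{i\})\le z_E.$$
Thus $a\not\le z_E$ requires $a\not\le y_i$ for all $i\in E$, an event of probability at most $\varepsilon^{|E|}$. The load of $(X,\nu')$ is therefore at most $\varepsilon^{|E|}/p$. By minimality it is at least $\varepsilon$, so
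$$p\le\varepsilon^{|E|-1}.$$

*Deletion.* The expected number of bad sets is at most
$$\frac D4+\sum_{h\ge2}\binom Dh\varepsilon^{h-1}\le\frac D4+D\sum_{h\ge2}\frac{4^{-(h-1)}}{h!}<\frac D2 .$$
Fix an outcome with fewer than $D/2$ bad sets and delete one index from each. The remaining set $R$ has $|R|>D/2$ and no bad subset.

By induction on $|S|$, we get $f(S)=f(\emptyset)\vee\bigvee_{i\in S}f(\{i\})$ for all $S\subseteq R$. So $f$ preserves joins and meets on the subsets of $R$. It is also injective there: if $f(S)=f(T)$ and $i\in S\setminus T$, then meeting both sides with $f(\{i\})$ gives $f(\{i\})=f(\emptyset)$.

Hence $d\ge|R|>D/2\ge1/(8\varepsilon)$. ∎

## 6 Counting Canonical Concepts

We describe a concept by an antichain of join-irreducibles and use Lemma 3 to show that there are few such antichains.

### 6.1 The Primes of a Concept

**Definition 1.** An element $p\le x$ is a *prime of $x$* if $\{y\le x\mid p\not\le y\}$ has a greatest element, denoted by $\kappa_x(p)$. Let $P(x)$ be the set of primes of $x$, and let $\sigma(x)$ be the set of its maximal elements. We call $x$ *canonical* if $x=\bigvee\sigma(x)$.

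Two properties follow directly from the definition.

- **(P1)** If $p\in P(x)$, $Y\subseteq{\downarrow}x$ and $p\le\bigvee Y$, then $p\le y$ for some $y\in Y$. In particular, $P(x)\subseteq J$.
- **(P2)** If $p\in P(x)$ and $p\le z\le x$, then $p\in P(z)$, with $\kappa_z(p)=z\wedge\kappa_x(p)$.

The canonical elements are exactly those with a *canonical join representation*. This is an antichain $A$ with join $x$ such that, whenever $\bigvee Y=x$, each member of $A$ lies below a member of $Y$. Indeed, for canonical $x$ the set $\sigma(x)$ is such an antichain by (P1). Conversely, let $p\in A$ and $p\le y\vee z\le x$. Taking $Y=(A\setminus\{p\})\cup\{y,z\}$ gives $p\le y$ or $p\le z$, so $p$ is a prime of $x$.

The next facts are classical [7, Chapter II]. We include the short proof.

**Lemma 4.** *In a join-semidistributive lattice, every element is canonical, and there are at least as many meet-irreducibles as join-irreducibles.*

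*Proof.* Let $y$ be a lower neighbor of $x$. The set
$$\{z\le x\mid z\not\le y\}=\{z\mid y\vee z=x\}$$
is closed under meets, so it has a least element $p$. Then $p\in P(x)$ with $\kappa_x(p)=y$. Hence $\bigvee P(x)$ lies below no lower neighbor of $x$, and so equals $x$.

Now let $j\in J$ have lower neighbor $j_*$. Choose $m$ maximal with $j_*\le m$ and $j\not\le m$. Every element strictly above $m$ lies above $j$. So $m$ is meet-irreducible, with upper neighbor $m^*=m\vee j$. The least element of $\{z\le m^*\mid z\not\le m\}$ lies below $j$ but not below $j_*$, so it is $j$. Thus $m$ determines $j$. ∎

We return to an arbitrary lattice $L$ as in Section 5.

**Lemma 5.** *For every nonempty $P\subseteq P(x)$ and every weighting $w$ of $P$, some $a\in J$ with $a\le x$ satisfies $w(P\cap{\downarrow}a)\ge w(P)/\tau$.*

*Proof.* We may assume $w(P)=1$. Apply Lemma 3, giving $\kappa_x(p)$ probability $w(p)$. For $a\le x$, the condition $a\not\le\kappa_x(p)$ is equivalent to $p\le a$. ∎

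**Lemma 6.** *Every antichain $P\subseteq P(x)$ has at most $\ell:=2\tau\log_2(2n)$ elements.*

*Proof.* Assume $P\ne\emptyset$, and choose $T\subseteq P$ uniformly at random. With probability at least $1/2$, we have $|T|\ge|P|/2$. In this case (P2) and Lemma 5, applied to $\bigvee T$ with unit weights, give an $a\in J$ with
$$a\le\bigvee T\qquad\text{and}\qquad|P\cap{\downarrow}a|\ge|P|/(2\tau).$$
Since $P$ is an antichain, (P1) implies $P\cap{\downarrow}a\subseteq T$.

For a fixed $a$ with $|P\cap{\downarrow}a|\ge|P|/(2\tau)$, this inclusion has probability at most $2^{-|P|/(2\tau)}$. Summing over $a$ gives $n\,2^{-|P|/(2\tau)}\ge1/2$. ∎

### 6.2 Templates

The element $a$ in Lemma 5 lies above many members of $\sigma(x)$, but it does not tell us which elements these are. A second application of the lemma confines many of them to a small set that depends on only two join-irreducibles.

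**Definition 2.** For $a,b\in J$, the *template* $C(a,b)$ is the set of maximal elements of $P(a)\cap{\downarrow}b$.

There are at most $n^2$ templates. By Lemma 6, each has at most $\ell$ elements.

**Lemma 7.** *For every $x$ and every weighting $w$ of $\sigma(x)$, some template $C$ satisfies $w(\sigma(x)\cap C)\ge w(\sigma(x))/\tau^2$.*

*Proof.* Assume $w(\sigma(x))>0$. By Lemma 5, there is an $a\in J$ with $a\le x$ such that $A=\sigma(x)\cap{\downarrow}a$ has weight at least $w(\sigma(x))/\tau$.

Put $y=\bigvee A\le a$. By (P2), the members of $A$ are primes of both $a$ and $y$. Applying Lemma 5 to $y$ gives $b\in J$ with $b\le y$ and $w(A\cap{\downarrow}b)\ge w(A)/\tau$.

It remains to show that $A\cap{\downarrow}b\subseteq C(a,b)$. Let $p\in A$ and $q\in P(a)$ with $p\le q\le b$. Then $q\le\bigvee A$, so (P1), applied to $a$, gives $q\le p'$ for some $p'\in A$. As $A$ is an antichain, $p=q=p'$. Thus $p$ is maximal in $P(a)\cap{\downarrow}b$. ∎

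The freedom to choose the weights turns this into a counting bound.

**Lemma 8.** *Let $t\ge1$, and let $\mathcal F,\mathcal C$ be nonempty families of subsets of $[n]$, all of size at most $\ell$. Suppose that for every $F\in\mathcal F$ and every weighting $w$ of $F$, some $C\in\mathcal C$ has $w(F\cap C)\ge w(F)/t$. Then*
$$\ln|\mathcal F|\le t\ln|\mathcal C|+\ell(2+\ln t).$$

*Proof.* Choose $F\in\mathcal F$ uniformly, and define the random variables
$$\pi_j=\Pr\big[\,j\in F\mid F\cap[j-1]\,\big].$$
The chain rule for entropy and the inequality $(1-\pi)\ln\frac1{1-\pi}\le\pi$ give
$$\ln|\mathcal F|\le\sum_j\mathbb E\Big[\pi_j\ln\frac1{\pi_j}+\pi_j\Big]\le\mathbb E\sum_{j\in F}\ln\frac1{\pi_j}+\ell .$$
Put $w(j)=\max\{0,\ln\frac1{t\pi_j}\}$ for $j\in F$, and $w(j)=0$ otherwise. Then
$$\ln|\mathcal F|\le\mathbb E\,w(F)+\ell(1+\ln t).\tag{1}$$

The weight $w(j)$ is determined by $F\cap[j]$, and
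$$\mathbb E\big[e^{w(j)}\mid F\cap[j-1]\big]\le1-\pi_j+\max\{\pi_j,1/t\}\le1+1/t .$$
Conditioning successively, we obtain $\mathbb E\,e^{w(C)}\le(1+1/t)^{|C|}\le e^{\ell/t}$ for each fixed $C\in\mathcal C$. The hypothesis and Jensen's inequality now yield
$$\frac{\mathbb E\,w(F)}t\le\mathbb E\max_{C\in\mathcal C}w(C)\le\ln\sum_{C\in\mathcal C}\mathbb E\,e^{w(C)}\le\ln|\mathcal C|+\frac\ell t .$$
Inserting this into (1) finishes the proof. ∎

### 6.3 The Number of Concepts

We can now state our main theorems. For $n,d\ge1$, put
$$\eta(n,d)=\min\big\{300d^2,\ 8d\,(2+\ln\log_2 2n)\big\}.$$

**Theorem 2.** *A lattice with at most $n$ join-irreducibles and no Boolean sublattice of dimension above $d$ has at most $(2n)^{\eta(n,d)}$ canonical elements. In particular, this applies to the concept lattice of a context with at most $n$ objects and no such sublattice.*

*Proof.* The one-element lattice is trivial. Otherwise, let $N$ be the number of canonical elements.

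A canonical $x$ is determined by $\sigma(x)$. By Lemmas 6 and 7, we can apply Lemma 8 to these sets and the templates, with $t=\tau^2=64d^2$. This gives
$$\ln N\le128d^2\ln n+16d\log_2(2n)\,(2+2\ln8+2\ln d).$$
The last factor is at most $6.2\,d$, and $128+16\cdot6.2/\ln2<300$. Hence $N\le(2n)^{300d^2}$.

For the second bound, fix a canonical $x$. Apply Lemma 5 repeatedly, with unit weights, to those members of $\sigma(x)$ that are not yet below a chosen element $a$. After $s$ steps, at most $\ell e^{-s/\tau}$ members remain. For $s=\lceil\tau\ln(\ell/\tau)\rceil$, this is at most $\tau$.

The chosen elements and the remaining members have join $x$. So $x$ is a join of at most
$$\tau\ln(2\log_2 2n)+1+\tau\le8d\,(2+\ln\log_2 2n)=:h$$
elements of $J$. There are at most $(n+1)^h\le(2n)^h$ subsets of $J$ of size at most $h$. ∎

**Theorem 3.** *Let $\mathbb K$ have at most $n$ objects, and let its concept lattice $L$ be join- or meet-semidistributive. If $\beta(L)\le d$, then*
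$$|L|\le(2n)^{\eta(n,d)}.$$

*Proof.* If $L$ is join-semidistributive, combine Lemma 4 and Theorem 2.

Otherwise the dual lattice is join-semidistributive and has the same value of $\beta$. Its meet-irreducibles are the at most $n$ join-irreducibles of $L$. By Lemma 4, it therefore has at most $n$ join-irreducibles, and all its elements are canonical. Apply Theorem 2 to the dual lattice. ∎

## 7 Comparison of the Bounds

Solving Theorem 3 for $d=\beta(L)$ gives the lower bound announced in the introduction. The next example limits any further improvement.

**Example 3.** Let $1\le d\le n$ and $q=\lfloor n/d\rfloor$. The product of $d$ chains with $q+1$ elements each is distributive. Its standard context has $dq\le n$ objects, and it has $(q+1)^d\ge(n/d)^d$ concepts.

Among any $d+1$ elements, we can select at most $d$ that attain all coordinatewise maxima. An unselected element then lies below their join. This is impossible for the atoms of a sublattice $\mathfrak B(d+1)$, so $\beta\le d$.

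**Corollary 1.** *For $1\le d\le n$, let $N(n,d)$ be the largest size of a join- or meet-semidistributive concept lattice $L$ on at most $n$ objects with $\beta(L)\le d$. Then*
$$(n/d)^d\le N(n,d)\le(2n)^{\eta(n,d)}.$$

For fixed $d$, the growth is thus polynomial, with an exponent between $d$ and $300d^2$. For $d\le\sqrt n$, the corollary determines $\log N(n,d)$ up to a factor $O(\min\{d,\log\log n\})$.

The two exponents in $\eta$ come from different steps. Covering the primes greedily costs the factor $\log\log n$. Templates remove this dependence on $n$, at the price of applying Lemma 5 twice.

## 8 Conclusion

This work determines how the number of contranominal scales in a clarified context is bounded by the number of Boolean suborders of its lattice. It also shows that, although a single scale need not extend to a sublattice, a large join- or meet-semidistributive concept lattice contains a large Boolean sublattice, and hence its context has a large Boolean closed-subcontext. In this class, excluding a fixed Boolean sublattice already gives polynomial growth.

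We leave two questions open. First, can the exponent in Theorem 3 be lowered to $O(d)$? Second, does a polynomial bound hold for arbitrary finite lattices? Lemma 3 remains valid there, but our count relies on primes. These can be absent, as they are for the top element of a subspace lattice of dimension at least two.

## References

1. Albano, A., Chornomaz, B.: Why concept lattices are large – extremal theory for the number of minimal generators and formal concepts. In: CLA 2015, CEUR Workshop Proceedings 1466, 73–86 (2015)
2. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. of Math. 194, 795–815 (2021)
3. Barnard, E.: The canonical join complex. arXiv:1610.05137 (2016)
4. Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A 43, 23–37 (1986)
5. Day, A.: A simple solution to the word problem for lattices. Canad. Math. Bull. 13, 253–254 (1970)
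6. Foldes, S., Radeleczki, S.: On Boolean sublattices of finite partition lattices. arXiv:2607.19940 (2026)
7. Freese, R., Ježek, J., Nation, J.B.: Free Lattices. American Mathematical Society (1995)
8. Ganter, B., Wille, R.: Formal Concept Analysis – Mathematical Foundations. Springer (1999)
9. Garber, J., Goltermann, L.S., Horiatakis, D., König, D., Gottesman, T.: Counting Boolean antichains. arXiv:2608.27126 (2026)
10. Johnston, T., Lu, L., Milans, K.G.: Boolean algebras and Lubell functions. arXiv:1307.3312 (2013)
11. Koyda, M., Stumme, G.: Boolean substructures in formal concept analysis. arXiv:2104.07159 (2021)
12. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. 13, 383–390 (1975)
13. Reading, N., Speyer, D.E., Thomas, H.: The fundamental theorem of finite semidistributive lattices. arXiv:1907.08050 (2019)
14. Talagrand, M.: Are many small sets explicitly small? In: STOC 2010, 13–36 (2010)
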